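# A Short Proof of Optimal Fairness under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Ghoukasian and Asoodeh that identifies the local differential privacy (LDP) mechanism minimizing data unfairness for a binary sensitive attribute. The proof treats unfairness as a regression slope and completes a square. This gives one exact identity from which the optimal mechanism can be read off. The same identity gives the optimal value, shows that randomized response is the worst feasible mechanism, and shows that a truthfulness assumption made in the original proof cannot be dropped.

## I. Introduction

Randomizing a sensitive attribute, such as gender, protects the individuals in a dataset. It also weakens the dependence between the recorded attribute and the label. An LDP mechanism can therefore serve as a fairness pre-processing step, and it is natural to ask which mechanism serves best at a prescribed privacy level.

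Ghoukasian and Asoodeh [1, Theorem 2] answer this question for binary attributes. At privacy level $\varepsilon$, the larger group should report a fair coin flip, and the smaller group should report its true attribute with probability $1-e^{-\varepsilon}/2$.

Their proof expands the two perturbed label rates by Bayes' rule, orders them by cross-multiplication, and simplifies their difference to a rational function of two variables. It then splits the feasible set into two segments, finds the feasible interval and the best point on each, and compares the two candidates by another cross-multiplication. We know of no simpler proof in the literature.

This note makes two contributions:

- We prove the theorem through a single identity, equation (3) below. A one-line covariance calculation replaces the Bayes expansions, the ordering argument and the two-variable algebra. Completing a square replaces the optimization on the segments and the comparison of candidates. No external result is used.
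- From the same identity we obtain the optimal value, the worst feasible mechanism, and the necessity of assuming that each group reports truthfully with probability at least $1/2$.

Section II discusses earlier work, and Section III fixes notation. Section IV states the results, and Section V concludes. Complete proofs are in the Appendix.

## II. Related Work

Three lines of work bear on this note.

**LDP and Fairness:** Mozannar et al. [2] study fair learning from privatized attributes, and Makhlouf et al. [3] analyze how randomized response affects fairness. The closest work is [1], to which both our optimization problem and its solution are due. Like the proof there, ours starts from the fact that one privacy constraint is tight. That paper also gives a numerical program for multi-valued attributes and a result on downstream classifiers. Neither depends on the binary theorem, and we do not revisit them.

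**Noisy Sensitive Attributes:** Misclassifying a binary regressor shrinks its regression slope by a factor that does not depend on the response. This is classical; see Aigner [4]. Lamy et al. [5] prove the corresponding scaling law for fairness gaps. Our covariance step is an instance of this known idea, and we derive the case we need.

**Optimal Binary Mechanisms:** Randomized response is due to Warner [6]. Holohan et al. [7] minimize estimation variance over the same two-parameter family that we consider. They too parametrize a tight privacy constraint linearly, exchange the two groups by symmetry, and write the variance of the output as a completed square. Their objective is different, and under pure LDP their optimum is randomized response.

## III. Notation and Definitions

### A. Notation

Let $A\in\{0,1\}$ be the sensitive attribute and $Y\in\{0,1\}$ the label. As in [1], the data $D$ is identified with its distribution. Non-sensitive features play no role and are omitted. We write $p_i=\Pr(A=i)>0$ and $p_{\min}=\min\{p_0,p_1\}$.

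A mechanism $M=(p,q)$ replaces $A$ by a bit $Z$, using randomness independent of the data:
$$
\Pr(Z=0\mid A=0,Y)=p,\qquad \Pr(Z=1\mid A=1,Y)=q .
$$
The perturbed data $(Z,Y)$ is denoted by $D_M$. We call $M$ *truthful* if $p,q\ge 1/2$.

### B. Fairness Metric

**Definition 1** (Data unfairness [1], [8]). The unfairness of $D$ is
$$
\Delta'(D):=\bigl|\Pr(Y=1\mid A=1)-\Pr(Y=1\mid A=0)\bigr| .
$$
The unfairness $\Delta'(D_M)$ is the same expression with $Z$ in place of $A$.

For any non-constant bit $B$ we can write $\mathbb E[Y\mid B]=\alpha+\beta B$, where $\beta$ is the difference of the two label rates. Then $\operatorname{Cov}(Y,B)=\beta\operatorname{Var}(B)$, so
$$
\Delta'(D)=\frac{|\operatorname{Cov}(Y,A)|}{\operatorname{Var}(A)},\qquad
\Delta'(D_M)=\frac{|\operatorname{Cov}(Y,Z)|}{\operatorname{Var}(Z)} . \tag{1}
$$

### C. Local Differential Privacy

**Definition 2** (LDP and privacy level [1]). A mechanism $M$ is $\varepsilon$-LDP if
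$$
\Pr(Z=z\mid A=a)\le e^{\varepsilon}\Pr(Z=z\mid A=a')\qquad\text{for all } z,a,a'\in\{0,1\}.
$$
Its privacy level $\varepsilon^\star(M)$ is the infimum of all such $\varepsilon\ge0$.

For $0<p,q<1$, the number $e^{\varepsilon^\star(M)}$ is thus the largest of $\frac{p}{1-q}$, $\frac{q}{1-p}$ and their reciprocals. A truthful mechanism with $p=1$ or $q=1$ has infinite privacy level. Randomized response (RR) is the mechanism $p=q=e^\varepsilon/(e^\varepsilon+1)$.

## IV. Main Results

### A. Optimal LDP Mechanism: Binary Sensitive Attributes

The problem solved in [1] is
$$
\text{minimize}\quad \rho(M):=\frac{\Delta'(D_M)}{\Delta'(D)}
\quad\text{over truthful } M \text{ with } \varepsilon^\star(M)=\varepsilon . \tag{2}
$$
In [1], truthfulness is imposed in Step 1 of the proof, as the requirement of non-trivial utility. We put it in the problem statement because the conclusion fails without it (Corollary 2).

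We assume $\varepsilon>0$ and $\Delta'(D)>0$, which loses nothing. If $\varepsilon=0$, the only feasible mechanism is $(\frac12,\frac12)$, in agreement with the formulas below. If $\Delta'(D)=0$, then $\rho$ is undefined; in that case $Y$ is independent of $(A,Z)$, and every feasible mechanism has $\Delta'(D_M)=0$.

**Theorem 1** (Ghoukasian and Asoodeh [1, Theorem 2], with the optimal value added). *The minimizers of (2) are exactly*
$$
(p^*,q^*)=\Bigl(1-\frac{e^{-\varepsilon}}2,\ \frac12\Bigr)\quad\text{if } p_0<p_1,
\qquad
(p^*,q^*)=\Bigl(\frac12,\ 1-\frac{e^{-\varepsilon}}2\Bigr)\quad\text{if } p_1<p_0,
$$
*and both of these if $p_0=p_1$. With $t:=1-e^{-\varepsilon}$, the minimum is*
$$
\rho^*:=\frac{2t\,p_0p_1}{1-t^2p_{\min}^2}.
$$

The proof shows that, once the groups are named so that $p\le q$, every feasible mechanism satisfies
$$
\rho(M)=\frac{2t\,p_0p_1}{1-t^2p_1^2-(2p-1)(1-tp_1)^2}. \tag{3}
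$$
The two subtracted terms account for the two features of the optimum. The first is smallest when the more truthful group is the smaller group. The second is smallest when the other group flips a fair coin.

### B. Randomized Response and the Role of Truthfulness

Ghoukasian and Asoodeh note that RR does not solve (2). Identity (3) gives a sharper statement, and it also shows what happens when $p<1/2$.

**Corollary 2.**

1. *RR is the unique maximizer of $\rho$ over the feasible set of (2).*
2. *There are non-truthful mechanisms with $\varepsilon^\star(M)=\varepsilon$ and $\rho(M)<\rho^*$.*

For example, let $(p_0,p_1)=(\frac23,\frac13)$ and $e^\varepsilon=2$. RR gives $\rho=3/10$, and the optimal mechanism $(\frac12,\frac34)$ gives $\rho^*=8/35$. The non-truthful mechanism $(\frac14,\frac78)$ has the same privacy level and gives the smaller value $16/95$.

## V. Conclusion

At a fixed privacy level, the unfairness left by a binary mechanism is given exactly by (3), and the theorem of Ghoukasian and Asoodeh follows by inspecting the denominator. The identity also explains the fair coin in their mechanism: unfairness keeps falling as the less truthful group becomes less truthful still, and only the constraint $p,q\ge1/2$ stops the descent.

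## Appendix

*Proof of Theorem 1.* Replacing $(A,Z)$ by $(1-A,1-Z)$ swaps $p$ with $q$ and $p_0$ with $p_1$, and it preserves $\rho(M)$, $\varepsilon^\star(M)$ and $\rho^*$. So it suffices to consider $\frac12\le p\le q<1$.

**Step 1 (the privacy constraint).** Since $p(1-p)\ge q(1-q)$, we have $\frac p{1-q}\ge\frac q{1-p}\ge1$. Hence $\varepsilon^\star(M)=\varepsilon$ if and only if $1-q=e^{-\varepsilon}p$, that is,
$$
\mathbb E[1-Z\mid A,Y]=p\,(1-tA). \tag{4}
$$

**Step 2 (the identity).** Put $w=1-tp_1\in(0,1)$. By (4),
$$
\Pr(Z=0)=pw\qquad\text{and}\qquad \operatorname{Cov}(Y,Z)=pt\operatorname{Cov}(Y,A).
$$
Applying (1) and completing the square gives
$$
\rho(M)=\frac{pt\operatorname{Var}(A)}{\operatorname{Var}(Z)}
=\frac{t\,p_0p_1}{w(1-pw)}
=\frac{2t\,p_0p_1}{1-(1-w)^2-(2p-1)w^2},
$$
which is (3).

The last denominator is positive and at most $1-t^2p_{\min}^2$. So $\rho(M)\ge\rho^*$, with equality exactly when $p_1\le p_0$ and $p=\frac12$. By Step 1, $p=\frac12$ is feasible, and it forces $q=1-e^{-\varepsilon}/2$. Swapping the groups gives the other minimizer, exactly when $p_0\le p_1$. ∎

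*Proof of Corollary 2.* For the first claim, we may again assume $p\le q=1-e^{-\varepsilon}p$. This says that $p\le e^\varepsilon/(e^\varepsilon+1)$, with equality only for RR. The right side of (3) is strictly increasing in $p$ on this range, so RR is the unique maximizer.

For the second claim, name the groups so that $p_1\le p_0$, and take any $0<p<\frac12$ with $q=1-e^{-\varepsilon}p$. Then $q>1-p>\frac12$, so $p(1-p)>q(1-q)$ and
$$
e^\varepsilon=\frac p{1-q}>\frac q{1-p}>1 .
$$
Thus $\varepsilon^\star(M)=\varepsilon$. Equation (4) holds, and so does (3), whose derivation from (4) did not use truthfulness. Since $2p-1<0$, we get $\rho(M)<\rho^*$. ∎
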